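# Wasserstein Quasi-Newton Transport: Saddle Escape and Sharp Kernel Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantees of Lascu and Suzuki for Wasserstein Saddle-Free Newton count transport steps, each of which applies an exact inverse square root of a Hessian dependent operator. We remove this exact operation and bound every use of the Hessian. Under weaker assumptions than theirs, our method reaches an $(\varepsilon,\delta)$-second-order critical point with high probability in $O(\varepsilon^{-3/2}+\delta^{-3})$ transport steps. In total it uses $O(\varepsilon^{-8/5})+\tilde O(\delta^{-16/5})$ gradient evaluations and applications of the Hessian kernel to a vector field. The corresponding bound for perturbed Wasserstein gradient flow is $\tilde O(\varepsilon^{-2}+\delta^{-4})$. Our bounds involve neither the dimension nor the number of particles. The method carries a low rank approximation of the kernel along the transport, and Hilbert–Schmidt regularity limits how often this approximation needs correction. We also prove that $\Omega(\varepsilon^{-8/5})$ calls are necessary for every method that is deterministic until it meets a small gradient.

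## 1. Introduction

Let $F$ be a nonconvex functional on the Wasserstein space $(\mathcal P_2(\mathbb R^d),W_2)$. This paper concerns the cost of finding approximate second-order critical points for

$$\min_{\mu\in\mathcal P_2(\mathbb R^d)}F(\mu),$$

starting from a measure $\mu^0$ with finite gap $\Delta:=F(\mu^0)-\inf F$.

### 1.1. Saddle escape on Wasserstein space

On a benign landscape, approximate second-order critical points lie near global minimizers. Yamamoto, Kim and Suzuki [3] find such points with perturbed Wasserstein gradient flow (PWGF), in $\tilde O(\varepsilon^{-2}+\delta^{-4})$ gradient steps. Lascu and Suzuki [1, Theorem 4.6] introduce Wasserstein Saddle-Free Newton (WSFN) and obtain $\tilde O(\varepsilon^{-2}+\delta^{-3})$ transport steps when $\varepsilon\lesssim\delta^2$. A revised version [2, Theorem 4.7] improves this to $\tilde O(\varepsilon^{-3/2}+\delta^{-3})$. That is the order of cubic regularization [6] and of regularized saddle-free Newton [7] in Euclidean space. Related work treats particle approximation of PWGF [4] and Wasserstein trust regions [5].

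### 1.2. From exact preconditioning to learned curvature

A WSFN step applies $(A^2+\beta)^{-1/2}$, where $A$ is the Wasserstein Hessian or its kernel part. Implementations approximate this through repeated applications of $A$. A uniform polynomial approximation has degree about $\beta^{-1/2}$, and at $\beta\asymp\varepsilon\asymp\delta^2$ this factor cancels the gain over PWGF. The conclusion of [1] leaves open when fewer transport steps give a computational saving. We therefore ask:

*How many gradient evaluations and Hessian actions does second-order stationarity on Wasserstein space require?*

Euclidean acceleration suggests the answer $\tilde O(\varepsilon^{-7/4})$ at $\delta\asymp\sqrt\varepsilon$ [8, 9]. Under operator norm regularity alone, deterministic first-order methods need at least order $\varepsilon^{-12/7}$ calls in high dimension [10]. Smaller exponents are available at the price of a power of the dimension, by reusing Hessians [11, 12] or learning them online. The closest such result is the $O(d^{1/4}\varepsilon^{-13/8})$ first-order guarantee of Jiang, Mokhtari and Patitucci [13]. Dimension dependent bounds give nothing on an infinite dimensional $L^2_\mu$. Decay of the Hessian spectrum is exploited in [14].

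We obtain the exponent $8/5$. The reason is that the assumptions of [1, 2] control both the size and the variation of the kernel in *Hilbert–Schmidt* norm.

### 1.3. Technical challenges

The first difficulty is to reuse curvature information as the measure moves. We transport a finite rank approximation between the spaces $L^2_\mu$ and correct it by the Powell symmetric Broyden update. The accounting is a global form of the classical bounded deterioration argument [15].

Second, a correction must not force the inner solver to restart. We use Monteiro–Svaiter acceleration [16], which Jiang and Mokhtari [17] combined with Hessian learning for convex problems. As in [18], a failure of convexity yields negative curvature. Averaging the iterates avoids a logarithm, as it does in [19]. Inverse iteration with the same solver detects saddles, starting from a finite dimensional version of the Gaussian field of [3].

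Third, the hard chains of [10] have unbounded Hilbert–Schmidt norm. Our lower bound keeps only a moving portion of a chain active, and the switching must not create stationary points.

### 1.4. Contributions

- **Second-order stationarity with all Hessian actions counted.** Theorem 4.5 gives $O(\varepsilon^{-8/5})+\tilde O(\delta^{-16/5})$ calls. It keeps the transport step order of [2], without logarithms.
- **Weaker hypotheses.** The quantitative assumptions are needed only on the initial sublevel set. We need no Lipschitz condition on the multiplication Hessian, no buffer around the sublevel set, and no relation between $\varepsilon$ and $\delta$.
- **A matching lower bound.** By Theorem 4.8, the deterministic complexity of reaching gradient norm $\varepsilon$ is $\Theta(\varepsilon^{-8/5})$, even under the stronger assumptions of [1].

| Method | Transport steps | Gradients and kernel actions |
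|---|---|---|
| PWGF [3] | $\tilde O(\varepsilon^{-2}+\delta^{-4})$ | $\tilde O(\varepsilon^{-2}+\delta^{-4})$ |
| WSFN [1] | $\tilde O(\varepsilon^{-2}+\delta^{-3})$ | exact operator functions |
| Revised WSFN [2] | $\tilde O(\varepsilon^{-3/2}+\delta^{-3})$ | exact operator functions |
| Theorem 4.5 | $O(\varepsilon^{-3/2}+\delta^{-3})$ | $O(\varepsilon^{-8/5})+\tilde O(\delta^{-16/5})$ |

## 2. Wasserstein geometry and kernel actions

### 2.1. Notation and Wasserstein derivatives

Write $L^2_\mu=L^2(\mu;\mathbb R^d)$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$, and let $(a\otimes b)w=\langle b,w\rangle a$. Scalars are identified with multiples of the identity. The letter $C$ without a subscript denotes universal constants.

We take $F$ to be Wasserstein regular in the sense of [1, Definition 2.2]. It has a gradient $g_\mu=\nabla_\mu F(\mu,\cdot)\in L^2_\mu$ and a Hessian $H_\mu=M_\mu+K_\mu$, where

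$$M_\mu w(x)=\nabla\nabla_\mu F(\mu,x)w(x),\qquad K_\mu w(x)=\int\nabla_\mu^2F(\mu,x,y)w(y)\,d\mu(y).$$

Both operators are bounded and self-adjoint, and $K_\mu$ is Hilbert–Schmidt. As in [1], kernels are measured in the Frobenius norm, so $\|K_\mu\|_{\rm HS}$ is the $L^2_{\mu\otimes\mu}$ norm of the kernel.

A *kernel action* is the computation of $K_\mu w$ for one field $w$. It is a directional derivative of the gradient in its measure argument.

### 2.2. The Hessian along transport curves

For $v\in L^2_\mu$, let $\mu_t=(\mathrm{Id}+tv)_\#\mu$. Composing the spatial arguments with $\mathrm{Id}+tv$ pulls the derivatives at $\mu_t$ back to $\tilde g_t$ and $\tilde H_t=\tilde M_t+\tilde K_t$ on $L^2_\mu$. This preserves the norms of the gradient and of each Hessian component.

We use the transport calculus of [1], in the form stated in [2, Section 2.2]. The curve $t\mapsto\tilde g_t$ is continuous, $t\mapsto F(\mu_t)$ is twice differentiable, and

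$$\frac{d}{dt}F(\mu_t)=\langle\tilde g_t,v\rangle,\qquad \frac{d^2}{dt^2}F(\mu_t)=\langle\tilde H_tv,v\rangle,\qquad \tilde g_t=g_\mu+\int_0^t\tilde H_sv\,ds. \tag{1}$$

The last identity holds whenever $\tilde H_s$ is uniformly bounded on $[0,t]$.

## 3. Wasserstein Quasi-Newton

We call the method WQN. With the constants of Section 4.1, its parameters are

$$L=L_K+2R_FC_K,\quad C_H=C_M+C_K,\quad \sigma=\min\{\sqrt{L\varepsilon},\delta\},\quad \omega=C_K^{2/5}\sigma^{3/5},\quad r_\lambda=\frac{\lambda}{8L}.$$

At the current measure $\mu$, abbreviate $g=g_\mu$ and $K=K_\mu$.

### 3.1. Curvature memory

WQN stores a finite rank self-adjoint operator $B$ on $L^2_\mu$, initially zero. It changes in three ways.

**Correction.** Suppose a trial field satisfies $\|(K-B)u\|>\omega\|u\|$. Normalize $u$, put $e=(K-B)u$, and set

$$B\leftarrow B+e\otimes u+u\otimes e-\langle e,u\rangle\,u\otimes u. \tag{2}$$

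**Transport.** When $\mu$ is replaced by $\mu^+=(\mathrm{Id}+v)_\#\mu$, set $B\leftarrow J^*BJ$. Here $J:L^2_{\mu^+}\to L^2_\mu$ is the isometry $Jw=w\circ(\mathrm{Id}+v)$. For particles that do not collide, each particle simply keeps its stored vectors.

**Reset.** Once the lengths $\|v\|$ of the steps since the last reset sum to more than $C_K/L$, set $B=0$.

### 3.2. The accelerated inner solver

The routine $\mathsf{Solve}(b,\lambda)$, with $\lambda>0$, works with

$$Q(x)=\langle b,x\rangle+\tfrac12\langle(K+\lambda)x,x\rangle,\qquad G(x)=b+(K+\lambda)x.$$

Let $V$ be the span of the fields to which $K$ has been applied during the current call. After each action, the routine checks whether $V$ contains a unit field $u$ with $\langle Ku,u\rangle\le-\lambda/2$. This is a finite eigenvalue problem. If so, it stops and returns the *direction* $u$.

Set $x_0=z_0=0$ and $n=\lceil(32\omega/\lambda)^{1/2}\rceil$. For $t=1,\dots,n$:

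1. Put $y_t=\frac{t-1}{t+1}x_{t-1}+\frac2{t+1}z_{t-1}$ and compute $Ky_t$.
2. If $B$ has an eigenvalue at most $-(\lambda+\omega)$, let $u$ be a corresponding eigenvector. Otherwise let $u=-(B+\lambda+\omega)^{-1}G(y_t)$. Compute $Ku$.
3. If $\|(K-B)u\|>\omega\|u\|$, apply (2) and return to step 2.
4. Set $x_t=y_t+u$ and $z_t=z_{t-1}-\frac{t}{2\omega}G(x_t)$.

If no direction is found, the routine returns the *pair*

$$x=x_n,\qquad \bar x=\frac{2}{n(n+1)}\sum_{t=1}^n t\,x_t.$$

The action of $K$ on $V$, and hence on these fields, is known by linearity.

### 3.3. Transport steps, saddle searches and stopping

Each iteration evaluates $g$, chooses $v$ as follows, and moves to $(\mathrm{Id}+v)_\#\mu$. The sign in $\pm$ is always chosen so that $\langle g,v\rangle\le0$.

**Large gradients.** If $\|g\|>\sigma/(8R_F)$, take the *gradient step* $v=-g/C_H$.

**Intermediate gradients.** If $\sigma^2/(4L)<\|g\|\le\sigma/(8R_F)$, call $\mathsf{Solve}(g,\sigma)$.

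- If it returns a direction $u$, take $v=\pm r_\sigma u$.
- If it returns a pair with $Q(x)\le-\sigma r_\sigma^2/4$, take $v=x\min\{1,r_\sigma/\|x\|\}$.
- Otherwise take $v=\bar x$.

We call the first two *long steps* and the third a *short step*.

**Small gradients.** If $\|g\|\le\sigma^2/(4L)$, run the search below. If it finds a direction $u$, take the *escape step* $v=\pm r_\delta u$. Otherwise return $\hat\mu=\mu$.

**The $j$-th search.** Given the confidence parameter $\zeta$, put $p=\zeta/(4j^2)$ and $c=p^2\delta/(2C_K)$. Choose a finite Borel partition whose cell averaging projection $P$ on $L^2_\mu$ satisfies

$$\|\mathrm{Id}-P\,\mathrm{Id}\|\le\delta/(3L_K).$$

One exists because simple functions are dense. Draw a fresh standard Gaussian $z$ in the finite dimensional range of $P$, and compute $\xi=Kz$. If $\xi=0$, the search finds nothing.

Otherwise, for each $\lambda=2^i\delta$ with $0\le i\le\lceil\log_2(C_K/\delta)\rceil$, start from $w=\xi/\|\xi\|$ and repeat the following $1+\lceil\log_{4/3}(1/c)\rceil$ times:

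1. Set $s=0$. Then, $\lceil\log_2(17/c)\rceil$ times, call $\mathsf{Solve}((K+\lambda)s-w,\lambda)$ and replace $s$ by $s+\bar x$.
2. Set $w=s/\|s\|$.

The search stops with a direction as soon as $\mathsf{Solve}$ returns one, or step 2 produces $w$ with $\langle Kw,w\rangle\le-\lambda/2$. For a finitely supported measure one can take $P=1$, and then $\xi$ has the law $\mathcal N(0,K^2)$ used in [1, 3].

## 4. Theoretical guarantees

### 4.1. Second-order optimality and regularity assumptions

**Definition 4.1** ([1, 3]). A measure $\mu$ is an *$(\varepsilon,\delta)$-second-order critical point* if $\|g_\mu\|\le\varepsilon$ and $K_\mu\succeq-\delta$.

Let $\mathcal L_0=\{\mu:F(\mu)\le F(\mu^0)\}$. All constants below are positive.

**Assumption 4.2** (Gradient to Hessian control). If $\mu\in\mathcal L_0$ and $\|g_\mu\|\le\varepsilon_0$, then $\|M_\mu\|_{\rm op}\le R_F\|g_\mu\|$.

**Assumption 4.3** (Hessian bounds). If $\mu\in\mathcal L_0$, then $M_\mu\preceq C_M$ and $\|K_\mu\|_{\rm HS}\le C_K$.

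**Assumption 4.4** (Coupling Lipschitz kernel). For $\mu,\nu\in\mathcal L_0$ and every coupling $\gamma$ of $\mu$ and $\nu$,

$$\iint\|\nabla_\mu^2F(\mu,x,x')-\nabla_\mu^2F(\nu,y,y')\|_{\rm F}^2\,d\gamma(x,y)\,d\gamma(x',y')\le L_K^2\int|x-y|^2\,d\gamma.$$

These follow from the hypotheses of either [1, Theorem 4.6] or [2, Theorem 4.7].

### 4.2. Approximate stationarity and proximity to global minimizers

**Theorem 4.5** (Total complexity of second-order stationarity). *Let Assumptions 4.2–4.4 hold. Take $\varepsilon>0$, $0<\delta\le\min\{C_K,R_F\varepsilon_0\}$ and $\zeta\in(0,1)$, and put*

$$\ell=1+\log\frac{C_K(1+L^2\Delta\delta^{-3})}{\delta\zeta}.$$

*WQN terminates at some $\hat\mu\in\mathcal L_0$, which is an $(\varepsilon,\delta)$-second-order critical point with probability at least $1-\zeta$. Every run uses $N_{\rm tr}$ transport steps, $N_{\rm tr}+1$ gradient evaluations and $N_{\rm act}$ kernel actions, where*

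$$N_{\rm tr}\le C\Delta\left(\frac{L^{1/2}}{\varepsilon^{3/2}}+\frac{L^2}{\delta^3}\right)+C\left(1+\frac{R_F^2C_H\Delta}{\sigma^2}\right), \tag{3}$$

$$N_{\rm act}\le C\Delta\,C_K^{1/5}\left(\frac{L^{2/5}}{\varepsilon^{8/5}}+\frac{\ell^2L^2}{\delta^{16/5}}\right)+C\left(\Big(\frac{C_K}{\sigma}\Big)^{6/5}+\ell^2\Big(\frac{C_K}{\delta}\Big)^{1/5}\right). \tag{4}$$

*No other access to $F$ is needed, and the rank of $B$ never exceeds $8(C_K/\sigma)^{6/5}$.*

For fixed problem constants, the second group of terms in each bound is of lower order.

**Proof overview.** A long step has length $O(\sigma)$ and lowers $F$ by $\Omega(\sigma^3)$. There are thus $O(\sigma^{-3})$ such steps, and the trajectory has length $O(\sigma^{-2})$. A correction lowers $\|K-B\|_{\rm HS}^2$ by at least $\omega^2$, while transport raises it by $O(1)$ per unit length. This allows $O(\sigma^{-2}\omega^{-2})$ corrections. The remaining actions number $O(\sqrt{\omega/\sigma})$ per step. At $\omega\asymp\sigma^{3/5}$ both totals are $O(\sigma^{-16/5})$. Appendices A and B give the proof.

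**Remark 4.6** (What is counted). In the regime $\varepsilon\lesssim\delta^2$ of [1], the total is $\tilde O(\varepsilon^{-8/5})$ calls, compared with the $\tilde O(\varepsilon^{-2})$ exactly preconditioned steps of that theorem. Linear algebra on the stored fields is not counted in (4). For $N$ particles its cost is linear in $N$, whereas a direct gradient or kernel action for a pair interaction costs order $N^2$.

**Corollary 4.7** (Proximity under benignity). *Suppose also that every $\mu\in\mathcal L_0$ at $W_2$ distance more than $\alpha$ from $\operatorname{argmin}F$ has $\|g_\mu\|>\varepsilon$ or $K_\mu\not\succeq-\delta$. Then, with probability at least $1-\zeta$, the output is within distance $\alpha$ of $\operatorname{argmin}F$, at the cost (3)–(4).*

Indeed, on the event of Theorem 4.5 the output lies in $\mathcal L_0$ and satisfies neither alternative.

### 4.3. Sharpness of the exponent

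For the lower bound we allow a stronger oracle. A *call* names any measure $\mu$ and any $w\in L^2_\mu$, and receives $F(\mu)$, $g_\mu$, $M_\mu$ and $K_\mu w$. The output is counted as a last call.

**Theorem 4.8** (Lower bound). *There is a universal $c_0>0$ with the following property. Fix $\Delta,C_K,L_K>0$. For all sufficiently small $\varepsilon$ there is an integer*

$$T\ge c_0\min\{\Delta,C_K^3/L_K^2\}\,C_K^{1/5}L_K^{2/5}\,\varepsilon^{-8/5}$$

*such that, for every deterministic method started at a centered $\mu^0\in\mathcal P_2(\mathbb R^{3T})$, some $F$ satisfies:*

1. *$F(\mu^0)-\inf F\le\Delta$, $M_\mu\equiv0$, and the kernel bounds of Assumptions 4.3 and 4.4 hold on the whole space;*
2. *the measures in the first $T$ calls all have $\|g_\mu\|>\varepsilon$.*

Since $M_\mu\equiv0$, these functionals satisfy all the regularity assumptions of [1, 2].

**Remark 4.9** (Scope of optimality). WQN is deterministic until its first search, at which point $\|g\|\le\varepsilon$. Theorem 4.5 with fixed $\delta$ and $\zeta$ therefore matches Theorem 4.8. The dependence on $\Delta$, $C_K$ and $L_K$ also matches when $R_FC_K\lesssim L_K$ and $\Delta\lesssim C_K^3/L_K^2$.

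Theorem 4.8 applies equally to methods that randomize only after meeting a gradient of norm at most $\varepsilon$. These include PWGF, WQN, and WSFN with deterministic Krylov approximations. Within this class, WQN is optimal up to the factor $\ell^2$ whenever $\varepsilon\lesssim\delta^2$. The exponent $8/5$ also occurs in [10], for a different function class whose hard instances violate Assumption 4.3 as $\varepsilon\to0$.

## 5. Conclusion

Hilbert–Schmidt regularity lets curvature be learned along a Wasserstein trajectory. At $\delta\asymp\sqrt\varepsilon$, the transport complexity of exact second-order methods is attained with an amortized $\tilde O(\varepsilon^{-1/10})$ kernel actions per step. We do not prove a lower bound for methods that randomize from the start, or for the term $\delta^{-16/5}$ when $\delta^2\ll\varepsilon$. Assumption 4.2, inherited from [1, 3], remains a real restriction on the objective.

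## References

1. R.-A. Lascu and T. Suzuki. Wasserstein Saddle-Free Newton: saddle escape and local spectral convergence. arXiv:2605.17963, 2026.
2. R.-A. Lascu and T. Suzuki. Wasserstein Saddle-Free Newton: improved transport complexity for second-order stationarity. Revised version of arXiv:2605.17963.
3. N. Yamamoto, J. Kim and T. Suzuki. Hessian-guided perturbed Wasserstein gradient flows for escaping saddle points. NeurIPS, 2025.
4. R. Kawata, A. Nitanda and T. Suzuki. Finite-sample approximation of Hessian-guided perturbed Wasserstein gradient flows. arXiv:2610.10218, 2026.
5. Y. Wan, T. Gao, J. Duan and J. Sun. A Wasserstein trust-region method for potential-interaction energies. arXiv:2610.08883, 2026.
6. Y. Nesterov and B. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.* 108, 2006.
7. C. Simpson and S. Becker. Regularized saddle-free Newton: a globally convergent and efficient non-convex Newton method. arXiv:2612.15946, 2026.
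8. N. Agarwal, Z. Allen-Zhu, B. Bullins, E. Hazan and T. Ma. Finding approximate local minima faster than gradient descent. STOC, 2017.
9. Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Accelerated methods for nonconvex optimization. *SIAM J. Optim.* 28, 2018.
10. Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points II: first-order methods. *Math. Program.* 185, 2021.
11. N. Doikov, E. M. Chayti and M. Jaggi. Second-order optimization with lazy Hessians. ICML, 2023.
12. L. Chen, C. Liu, L. Luo and J. Zhang. Faster Newton methods for convex and nonconvex optimization in gradient complexity. arXiv:2501.17488.
13. R. Jiang, A. Mokhtari and F. Patitucci. Improved complexity for smooth nonconvex optimization: a two-level online learning approach with quasi-Newton methods. STOC, 2025.
14. Y. Liu, H. Zhao, Y. Xu, P. Yue and C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. Preprint, 2023.
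15. C. Broyden, J. Dennis and J. Moré. On the local and superlinear convergence of quasi-Newton methods. *J. Inst. Math. Appl.* 12, 1973.
16. R. Monteiro and B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.* 23, 2013.
17. R. Jiang and A. Mokhtari. Accelerated quasi-Newton proximal extragradient: faster rate for smooth convex optimization. NeurIPS, 2023.
18. Y. Carmon, J. Duchi, O. Hinder and A. Sidford. "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. ICML, 2017.
19. H. Li and Z. Lin. Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. *JMLR* 24, 2023.
20. Q. Zhou. Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807, 2026.
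21. Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.* 199, 2023.

## Appendix A. Auxiliary results

Appendices A and B use the hypotheses of Theorem 4.5. Appendix C is independent of them.

### A.1. Descent inside the sublevel set

**Lemma A.1** (Gradient step). *If $\mu\in\mathcal L_0$ and $v=-g/C_H\ne0$, then $F(\mu_1)\le F(\mu)-\|g\|^2/(2C_H)$.*

*Proof.* Let $[0,t^*]\subset[0,1]$ be the largest initial interval on which $F(\mu_t)\le F(\mu)$. The derivative at zero is negative, so $t^*>0$. On this interval $\tilde H_t\preceq C_H$, and (1) gives

$$F(\mu_{t^*})\le F(\mu)-t^*(1-t^*/2)\|g\|^2/C_H<F(\mu).$$

Continuity forces $t^*=1$. ∎

Write $m(v)=\langle g,v\rangle+\frac12\langle Kv,v\rangle$. The next lemma adapts the first exit argument of [2] so that no buffer is needed.

**Lemma A.2** (Model step). *Let $0<\lambda\le\delta$, $\mu\in\mathcal L_0$ and $\|g\|\le\lambda/(8R_F)$. Suppose $\|v\|\le r_\lambda$, $\langle g,v\rangle\le0$ and $m(v)\le-\lambda\|v\|^2/4$. Then*

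$$F(\mu_1)\le F(\mu)+m(v)+\tfrac\lambda8\|v\|^2,\qquad \|g_{\mu_1}\|\le\|g+Kv\|+\tfrac\lambda4\|v\|.$$

*Proof.* Assume $v\neq0$. For $t\in[0,1]$,

$$m(tv)=t(1-t)\langle g,v\rangle+t^2m(v)\le-\lambda t^2\|v\|^2/4.$$

Let $[0,t^*]\subset[0,1]$ be the largest initial interval on which $F(\mu_t)\le F(\mu)$ and $\|\tilde g_t\|\le\lambda/R_F$. Note that $\lambda/R_F\le\varepsilon_0$. Since $\|M_\mu\|_{\rm op}\le\lambda/8$, Taylor expansion at zero gives

$$F(\mu_t)\le F(\mu)-\tfrac3{16}\lambda t^2\|v\|^2+o(t^2).$$

Together with continuity of $\tilde g_t$, this shows $t^*>0$.

On $[0,t^*]$, Assumption 4.2 gives $\|\tilde M_t\|_{\rm op}\le\lambda\le C_K$. Hence $\|\tilde H_t\|_{\rm op}\le2C_K$, and (1) yields

$$R_F\|\tilde g_t\|\le\lambda/8+2R_FC_Kr_\lambda\le\lambda/4.$$

Using Assumption 4.2 again, together with Assumption 4.4,

$$\|\tilde H_t-K\|_{\rm op}\le\lambda/8+(2R_FC_K+L_K)r_\lambda=\lambda/4. \tag{5}$$

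Thus $F(\mu_{t^*})\le F(\mu)+m(t^*v)+\lambda\|t^*v\|^2/8<F(\mu)$. Both conditions defining $t^*$ are strict at $t^*$, so $t^*=1$. The conclusions follow from (1) and (5). ∎

### A.2. The correction budget

**Lemma A.3.** *While the iterates stay in $\mathcal L_0$, at most $4C_K^2/\omega^2$ corrections occur between consecutive resets, where initialization counts as a reset.*

*Proof.* Put $E=K-B$. Update (2) replaces $E$ by $(1-u\otimes u)E(1-u\otimes u)$. Its squared Hilbert–Schmidt norm is at most

$$\|E\|_{\rm HS}^2-\|Eu\|^2\le\|E\|_{\rm HS}^2-\omega^2.$$

At a transport step, $\tilde K_1J=JK_{\mu^+}$, so $K_{\mu^+}=J^*\tilde K_1J$. By Assumption 4.4,

$$\|K_{\mu^+}-J^*BJ\|_{\rm HS}\le\|\tilde K_1-B\|_{\rm HS}\le\|E\|_{\rm HS}+L\|v\|.$$

Let $q$ count the corrections since the last reset, and let $\Lambda$ be the length travelled since then. The two estimates and the triangle inequality in $\mathbb R^2$ give, by induction,

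$$(\|E\|_{\rm HS}^2+q\omega^2)^{1/2}\le C_K+L\Lambda.$$

Corrections occur only while $\Lambda\le C_K/L$, so $q\omega^2\le4C_K^2$. ∎

### A.3. The inner solver

**Lemma A.4.** *A call to $\mathsf{Solve}(b,\lambda)$ uses at most $2\lceil(32\omega/\lambda)^{1/2}\rceil$ actions, plus one per correction. If it returns a pair, then $x,\bar x\in V$, the form of $K+\lambda$ is at least $\lambda/2$ on $V$, and*

$$Q(x)\le-\frac\lambda4\|\bar x\|^2-\frac4\lambda\|G(\bar x)\|^2,\qquad Q(\bar x)\le0,\qquad\|G(\bar x)\|\le\frac{\|b\|}2. \tag{6}$$

*Proof.* The action count and the statements about $V$ follow from the definition. In particular, $Q$ is convex on $V$.

Suppose step 2 chooses an eigenvector of $B$ and $\|(K-B)u\|\le\omega\|u\|$. Then $\langle Ku,u\rangle\le-\lambda\|u\|^2$, and the routine returns a direction. So whenever step 4 is reached, $u$ solves the linear system, and $G_t:=G(x_t)$ satisfies $G_t+\omega u=(K-B)u$. Squaring $\|G_t+\omega u\|\le\omega\|u\|$ gives

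$$\langle G_t,x_t-y_t\rangle\le-\|G_t\|^2/(2\omega). \tag{7}$$

Let $a_t=t/(2\omega)$ and $A_t=\sum_{i\le t}a_i=t(t+1)/(4\omega)$. Then $\omega a_t^2\le A_t$ and $A_ty_t=A_{t-1}x_{t-1}+a_tz_{t-1}$. The curvature bound on $V$ gives

$$Q(x_t)-Q(x_{t-1})\le\langle G_t,x_t-x_{t-1}\rangle,\qquad Q(x_t)\le\langle G_t,x_t\rangle-\tfrac\lambda4\|x_t\|^2.$$

Therefore $\mathcal E_t=A_tQ(x_t)+\frac12\|z_t\|^2$ satisfies, by (7),

$$\mathcal E_t-\mathcal E_{t-1}\le A_t\langle G_t,x_t-y_t\rangle+\tfrac12a_t^2\|G_t\|^2-\tfrac\lambda4a_t\|x_t\|^2\le-\tfrac\lambda4a_t\|x_t\|^2.$$

Since $\mathcal E_0=0$, every $Q(x_t)$ is nonpositive. So is $Q(\bar x)$, by convexity.

Summing and applying Jensen's inequality gives $\mathcal E_n\le-\lambda A_n\|\bar x\|^2/4$. As $G$ is affine, $z_n=-A_nG(\bar x)$. Dividing by $A_n\ge8/\lambda$ proves the first inequality of (6). The last follows from the first and

$$Q(x)\ge-\|b\|\|x\|+\lambda\|x\|^2/4\ge-\|b\|^2/\lambda. \qquad ∎$$

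## Appendix B. Proof of the upper bound

### B.1. Escape from saddle regions

**Proposition B.1.** *Any direction found by a search has $\langle Ku,u\rangle\le-\delta/2$. If $\mu\in\mathcal L_0$ and $K\not\succeq-\delta$, the search finds one with conditional probability at least $1-2p$. Apart from corrections, it uses at most $C\log^2(1/c)\,(C_K/\delta)^{1/5}$ actions.*

*Proof.* The first claim holds because every shift is at least $\delta$. For the second, compactness gives a unit $q$ with $Kq=-\varrho q$ and $\delta<\varrho\le C_K$.

*Step 1: the initial overlap.* Let $\gamma$ be the self-coupling of $\mu$ that draws a cell and then two independent points in it. Its quadratic cost is $2\|\mathrm{Id}-P\,\mathrm{Id}\|^2$. The kernel of $PKP$ is the cell average of the kernel of $K$. Jensen's inequality and Assumption 4.4 therefore give

$$\|(1-P)K\|_{\rm op}\le\|K-PKP\|_{\rm HS}\le\sqrt2\,\delta/3<\delta/2.$$

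Thus $\langle\xi,q\rangle=\langle z,PKq\rangle$ is a centered Gaussian with standard deviation at least $\delta/2$. Its absolute value exceeds $p\delta/2$ with probability at least $1-p$. Also $\mathbb E\|\xi\|^2=\|KP\|_{\rm HS}^2\le C_K^2$, so $\|\xi\|\le C_K/p$ with probability at least $1-p$. On both events, $|\langle\xi,q\rangle|\ge c\|\xi\|>0$.

*Step 2: amplification.* Work on these events and suppose no direction is found. One of the shifts satisfies $|\lambda-\varrho|\le\lambda/3$. Consider a repetition at this shift, starting from a unit $w$ with $a:=|\langle w,q\rangle|\ge c$.

By (6), each call halves the residual, so the resulting $s$ satisfies $\|(K+\lambda)s-w\|\le c/17$. In particular $s\ne0$. Pairing the residual with $s$ and with $q$ gives

$$\frac\lambda2\|s\|^2\le\langle(K+\lambda)s,s\rangle\le\frac{18}{17}\|s\|,\qquad\frac\lambda3|\langle s,q\rangle|\ge a-\frac c{17}\ge\frac{16}{17}a.$$

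Hence $|\langle s,q\rangle|/\|s\|\ge4a/3$. After the prescribed number of repetitions, two unit vectors would have inner product larger than one in absolute value. This is a contradiction.

*Step 3: cost.* There are $O(\log^2(1/c))$ calls per shift. Since $\omega\le C_K^{2/5}\delta^{3/5}$,

$$\sum_i\Big(1+\sqrt{\omega/(2^i\delta)}\Big)\le C\Big(1+\log(C_K/\delta)+\sqrt{\omega/\delta}\Big)\le C(C_K/\delta)^{1/5}.$$

Lemma A.4 completes the proof. ∎

### B.2. Proof of Theorem 4.5

From $L\ge2R_FC_K$ and $\sigma\le C_K$ we have

$$\sigma^2/(4L)\le\sigma/(8R_F). \tag{8}$$

The three gradient regimes are therefore disjoint.

*Step 1: progress of each step.* Suppose $\mu\in\mathcal L_0$. By Lemma A.1, a gradient step decreases $F$ by at least $\sigma^2/(128R_F^2C_H)$.

A long step along a direction has $m(v)\le-\sigma r_\sigma^2/4$. If $\mathsf{Solve}$ returns a pair, then $Q=m+\frac\sigma2\|\cdot\|^2$ is convex on $V$. Consequently

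$$v\in V,\ Q(v)\le0\quad\Longrightarrow\quad\langle g,v\rangle\le0,\quad m(v)\le-\tfrac\sigma2\|v\|^2. \tag{9}$$

A long step from a pair has either $v=x$, or $\|v\|=r_\sigma$ and $Q(v)\le0$ by convexity. In both cases $m(v)\le-\sigma r_\sigma^2/4$. By Lemma A.2, every long step decreases $F$ by at least

$$\sigma r_\sigma^2/8=\sigma^3/(512L^2).$$

The same lemma with $\lambda=\delta$, applicable by (8), gives a decrease of at least $\delta^3/(512L^2)$ at an escape step.

At a short step, (6) gives $\|\bar x\|<r_\sigma$ and $\|G(\bar x)\|<\sigma r_\sigma/4$. By (9) and Lemma A.2, $F$ does not increase. The new gradient norm is at most

$$\|G(\bar x)\|+\tfrac54\sigma\|\bar x\|\le\tfrac32\sigma r_\sigma<\sigma^2/(4L).$$

So every short step is followed by a search.

By induction all iterates lie in $\mathcal L_0$. Lemma A.3 then shows that every call to $\mathsf{Solve}$ terminates.

*Step 2: transport steps.* Put $N_\lambda=512L^2\Delta/\lambda^3$. There are at most $N_\sigma$ long steps, $N_\delta$ escape steps, $N_\delta+1$ searches and $N_\delta+1$ short steps. There are at most $128R_F^2C_H\Delta/\sigma^2$ gradient steps. This proves termination and (3).

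*Step 3: corrections.* Every step that is not short decreases $F$ by at least $\sigma^2\|v\|/(64L)$. For long and escape steps this follows from Step 1. For gradient steps it follows from the decrease $\|g\|\|v\|/2$ and (8). Short steps have total length at most $(N_\sigma+1)r_\sigma$. The whole trajectory thus has length at most

$$\sigma/(8L)+128L\Delta/\sigma^2.$$

There are therefore at most $2+128L^2\Delta/(C_K\sigma^2)$ resets, including initialization. Let $\kappa=C_K/\sigma$, so that $C_K^2/\omega^2=\kappa^{6/5}$. By Lemma A.3, the number of corrections is at most

$$8\kappa^{6/5}+\kappa^{1/5}N_\sigma.$$

The same lemma gives the rank bound, since a correction adds rank at most two and transport adds none.

*Step 4: the other actions.* Outside searches there are at most $2N_\sigma+1$ calls to $\mathsf{Solve}$. Apart from corrections, each uses $O(\sqrt{\omega/\sigma})=O(\kappa^{1/5})$ actions. For $j\le N_\delta+1$ we have $\log(1/c)\le C\ell$. Proposition B.1 now gives

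$$N_{\rm act}\le C\Big(\kappa^{6/5}+\kappa^{1/5}N_\sigma+(1+N_\delta)\,\ell^2(C_K/\delta)^{1/5}\Big).$$

Since $\sigma^{-16/5}\le(L\varepsilon)^{-8/5}+\delta^{-16/5}$, this proves (4).

*Step 5: correctness.* The output always has gradient norm at most $\sigma^2/(4L)\le\varepsilon$. By Proposition B.1, the probability that some search finds nothing at a measure with $K\not\succeq-\delta$ is at most $\sum_j\zeta/(2j^2)<\zeta$. ∎

## Appendix C. Proof of the lower bound

Notation in this appendix is local. We start from a chain of the type used in [10] and slow each link by a quadratic block. Such delays also appear in recent $\varepsilon^{-7/4}$ lower bounds; see [20]. To bound the Frobenius norm of the Hessian, we divide the chain into stages, which are switched on and off by clock variables. The switches are related to the smooth progress indicators of [21].

**Proposition C.1** (A Hilbert–Schmidt chain). *There are universal constants $C_0,k_0$ with the following property. For integers $k\ge k_0$, $n=k^5$, $1\le S\le n^2$ and $T=S(nk+1)$, there is a smooth $f:\mathbb R^T\to\mathbb R$ such that:*

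1. *$f(0)-\inf f\le C_0Sn$;*
2. *$\|\nabla^2f\|_{\rm F}\le C_0n$, and $\nabla^2f$ is $C_0$-Lipschitz in Frobenius norm;*
3. *if $z$ is supported on the first $t$ coordinates, then $\nabla f(z)$ is supported on the first $t+1$;*
4. *if $z_T=0$, then $\|\nabla f(z)\|>\eta:=1/100$.*

### C.1. The construction

Fix smooth functions on $\mathbb R$ as follows.

- $\chi$ is nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.
- $\psi$ is nondecreasing, with $\psi(t)=t$ for $t\le1$, and constant on $[2,\infty)$.
- $\Phi$ is nonnegative and nondecreasing, with $\Phi'\ge1$ on $[-1,1]$ and $\Phi'=0$ outside $[-2,2]$.
- $\Upsilon$ is nonincreasing, affine on $(-\infty,-2]$ and zero on $[2,\infty)$. It satisfies $\Upsilon'(0)=0$ and $\Upsilon'(t)\le-2\min\{t^2,1\}$ for $t\le1$.

**One stage.** For $x\in\mathbb R^{nk}$, set $p_0=2$. For $l\ge1$, set $p_l=x_l$ if $k$ divides $l$, and $p_l=\sqrt k\,x_l$ otherwise. Write $y_i=y_i(x)=p_{ik}$, and define

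$$h(x)=\frac k2\sum_{l=1}^{nk}(p_l-p_{l-1})^2+\sum_{i=1}^n\Upsilon(y_i)\ \ge0.$$

The nonconstant part of $\nabla^2h$ is diagonal. For unit $e$ we have

$$\|\nabla^2h\|_{\rm op}\le Ck^2,\qquad\|\nabla^2h\|_{\rm F}\le Ck^2\sqrt{nk}=Cn,\qquad\|\partial_e\nabla^2h\|_{\rm F}\le C. \tag{10}$$

Let $x^*$ be the point with all $p_l=2$. Then $h(x^*)=0$, $\nabla h(x^*)=0$ and $\|x^*\|^2\le8n$. Put

$$P(x):=\langle\nabla h(x),x-x^*\rangle=k\sum_l(p_l-p_{l-1})^2+\sum_i\Upsilon'(y_i)(y_i-2).$$

Every summand is nonnegative, and $\Upsilon(t)\le C(1+\Upsilon'(t)(t-2))$. With (10), this gives

$$P\ge0,\qquad h\le C(n+P),\qquad h+P\le Ck^2\|x-x^*\|^2. \tag{11}$$

For $1\le i\le n$, let $e^i$ be the direction that changes $p_l$ by $(1-|l-ik|/k)_+$. Then $\|e^i\|^2\le2$. With the convention $y_{n+1}=y_n$, telescoping gives

$$\langle\nabla h,e^i\rangle=2y_i-y_{i-1}-y_{i+1}+\Upsilon'(y_i). \tag{12}$$

**Switching the stages.** Order the variables as $z=(x^1,\tau_1,\dots,x^S,\tau_S)$, with $x^j\in\mathbb R^{nk}$ and $\tau_j\in\mathbb R$. Set

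$$\alpha_0=1,\qquad\alpha_i=\chi(\tau_i/n-1)^6,\qquad\vartheta_j=\alpha_{j-1}\prod_{i=j}^S(1-\alpha_i).$$

For all values $\alpha_i\in[0,1]$, the $\vartheta_j$ are nonnegative and their sum telescopes to at most one. They are affine in each $\alpha_i$, so

$$\sum_j|\partial_{\tau_i}\vartheta_j|\le C/n. \tag{13}$$

Let $\Lambda$ be a universal constant, fixed in Step 4 below. Choose a smooth nonincreasing $W$ with

$$W'=-\Lambda\ \text{ on }(-\infty,-1]\cup[1,2n],\qquad W'(0)=0,\qquad W=0\ \text{ on }[2n+1,\infty),$$

whose first three derivatives are bounded by $C\Lambda$. Define

$$f(z)=\sum_{j=1}^S\left[\vartheta_j^4\,n^3\psi\!\left(\frac{h(x^j)}{n^3}\right)+\frac{\|x^j\|^2}{2k^3}+W(\tau_j)-\chi(y_n(x^j))\,\Phi(\tau_j)\right]. \tag{14}$$

Finishing stage $j$ sets $\tau_j$ in motion, which switches that stage off and the next one on. The weak quadratic term prevents an inactive stage from blocking a clock.

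### C.2. Proof of Proposition C.1

*Step 1: the gap and the chain property.* We have $f\ge-S\sup\Phi$, $h(0)\le Cn$ and $W(0)\le Cn$. This proves (1) of the proposition.

For property 3, consider a coordinate that vanishes together with its predecessor and all later coordinates. We check that its partial derivative is zero.

- For the first coordinate of $x^j$ with $j\ge2$, we have $\tau_{j-1}=0$, so $\vartheta_j=0$.
- For another coordinate of $x^j$, its neighbors vanish and $\Upsilon'(0)=\chi'(0)=0$.
- For $\tau_j$, the function $\alpha_j$ is locally constant, $W'(0)=0$, and $\chi(y_n(x^j))=0$.

*Step 2: regularity.* For a smooth function $\varphi$, define pointwise

$$[\varphi]=|\varphi|+\|\nabla\varphi\|+\|\nabla^2\varphi\|_{\rm F}+\sup_{\|e\|=1}\|\partial_e\nabla^2\varphi\|_{\rm F}.$$

The product rule gives $[\varphi\varphi_1]\le C[\varphi][\varphi_1]$. We compute these quantities in the rescaled variables $z/n$.

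Since $h\ge0$, (10) implies $\|\nabla h\|\le Ck\sqrt h$. Where $h\le2n^3$, this and (10) give $[h/n^3]\le C$. Hence $[\psi(h/n^3)]\le C$ everywhere.

The first three derivatives of $\alpha_i$ are at most $C\sqrt{\alpha_i}$ in absolute value. Put $s_j=\sum_{i\ge j}\alpha_i$. Consider a partial derivative of $\prod_{i\ge j}(1-\alpha_i)$ of order at most three, involving the set $I$ of variables. Its square is at most $Ce^{-2s_j}\prod_{i\in I}\alpha_i$. The sum of all these squares is at most $C(1+s_j)^3e^{-2s_j}$. Thus $[\vartheta_j]\le C\sqrt{\alpha_{j-1}}\,e^{-s_j/2}$, and

$$\sum_j[\vartheta_j^4]\le C\sum_j\alpha_{j-1}e^{-s_j}\le C\sum_j\int_{s_j}^{s_{j-1}}e^{-s}\,ds\le C.$$

The first terms in (14) therefore sum to $n^3\varphi(z/n)$ with $[\varphi]\le C$. Their Hessian is bounded by $Cn$ and is $C$-Lipschitz, both in Frobenius norm.

The quadratic terms have a constant Hessian of Frobenius norm $k^{-3}\sqrt{Snk}=\sqrt S$. The remaining terms involve $S$ disjoint pairs of variables. Their Hessian is bounded by $C\sqrt S$ and is $C$-Lipschitz in Frobenius norm. As $S\le n^2$, property 2 follows.

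*Step 3: energy bounds at a nearly stationary point.* Suppose, contrary to property 4, that $\tau_S=0$ and $\|\nabla f(z)\|\le\eta$. The constants in this step do not depend on $\Lambda$.

Let $D_j=\|x^j-x^*\|$ and pair $\nabla_{x^j}f$ with $x^j-x^*$. The last term of (14) contributes $\chi'(y_n)\Phi(\tau_j)(2-y_n)\ge0$. For large $k$ we have $k^{-3}\|x^*\|\le\eta$, so

$$\vartheta_j^4\,\psi'(h(x^j)/n^3)\,P(x^j)+k^{-3}D_j^2\le2\eta D_j.$$

Hence $D_j\le2\eta k^3$ and $k^{-3}\|x^j\|\le3\eta$. By (11), $h(x^j)+P(x^j)\le Ck^8<n^3$ for large $k$. So $\psi$ is the identity near each of its arguments, and $\vartheta_j^4P(x^j)\le k^3$. Using (11) once more,

$$\vartheta_j^3h(x^j)\le C\Big(n+\big(\vartheta_j^4P(x^j)\big)^{3/4}P(x^j)^{1/4}\Big)\le C(n+k^{17/4})\le Cn. \tag{15}$$

*Step 4: no clock is in transit.* By (13) and (15), the first terms of (14) contribute at most a universal constant $C_1$ to $|\partial_{\tau_i}f|$. Fix $\Lambda=C_1+1$. If $\tau_i\in(-\infty,-1]\cup[1,2n]$, then $\partial_{\tau_i}f\le-1$, which is impossible. So every clock lies in $(-1,1)\cup(2n,\infty)$, and every $\alpha_i$ is locally constant with value $0$ or $1$.

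Let $j-1$ be the largest index with $\alpha_{j-1}=1$. Since $\tau_S=0$, we have $j\le S$. Moreover $\vartheta_j=1$ and $|\tau_j|<1$.

*Step 5: the active stage is finished.* Write $y_i=y_i(x^j)$ and pair $\nabla_{x^j}f$ with $e^i$. The last term of (14) contributes a nonpositive amount, and the quadratic term contributes at most $3\sqrt2\eta$. By (12),

$$2y_i-y_{i-1}-y_{i+1}+\Upsilon'(y_i)\ge-4\sqrt2\,\eta\ge-6\eta,\qquad1\le i\le n. \tag{16}$$

Suppose some $y_i<1$. At an index where $y_i$ is smallest, (16) gives $\Upsilon'(y_i)\ge-6\eta$, which forces $|y_i|<1/4$. So all $y_i$ exceed $-1/4$. At the first index $i$ with $y_i<1$, we have $y_{i-1}\ge1$. The left side of (16) is then at most

$$2y_i-1+\tfrac14-2y_i^2\le-\tfrac14<-6\eta,$$

a contradiction. Hence $y_n\ge1$. But now $\partial_{\tau_j}f=W'(\tau_j)-\Phi'(\tau_j)\le-1$, contradicting $\|\nabla f(z)\|\le\eta$. This proves property 4. ∎

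### C.3. Proof of Theorem 4.8

Set

$$b=\Big(\frac{C_0\varepsilon}{\eta L_K}\Big)^{1/2},\qquad k=\Big\lfloor\Big(\frac{C_K}{L_Kb}\Big)^{1/5}\Big\rfloor,\qquad n=k^5,\qquad S=\min\Big\{n^2,\Big\lfloor\frac{\Delta}{L_Kb^3n}\Big\rfloor\Big\}.$$

For small $\varepsilon$ we have $k\ge k_0$. Also $S\ge1$, because $L_Kb^3n\le C_Kb^2\to0$. With $T=S(nk+1)$,

$$T\ge\frac k2\min\Big\{n^3,\frac\Delta{L_Kb^3}\Big\}\ge c_0\min\{\Delta,C_K^3/L_K^2\}\,C_K^{1/5}L_K^{2/5}\varepsilon^{-8/5}.$$

For $U\in\mathbb R^{3T\times T}$ with orthonormal columns $u_1,\dots,u_T$, define

$$\varphi(x)=\frac{L_Kb^3}{C_0}f(U^\top x/b),\qquad m_\mu=\int x\,d\mu(x),\qquad F(\mu)=\varphi(m_\mu).$$

Then

$$g_\mu\equiv\nabla\varphi(m_\mu),\qquad M_\mu=0,\qquad K_\mu w\equiv\nabla^2\varphi(m_\mu)\int w\,d\mu.$$

By Proposition C.1, the gap is at most $L_Kb^3Sn\le\Delta$, and $\|K_\mu\|_{\rm HS}\le L_Kbn\le C_K$. Assumption 4.4 holds everywhere, since $|m_\mu-m_\nu|^2\le\int|x-y|^2d\gamma$ for every coupling. Moreover $\|g_\mu\|>\varepsilon$ whenever $m_\mu\perp u_T$.

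It remains to choose $U$, which we do by the resisting oracle argument of [10]. Differentiating property 3 shows that $\nabla^2f(z)w$ is supported on the first $t+1$ coordinates whenever $z$ and $w$ are supported on the first $t$.

At the $t$-th call $(\nu_t,w_t)$, choose a unit vector $u_t$ orthogonal to $u_1,\dots,u_{t-1}$ and to all $m_{\nu_i}$ and $\int w_i\,d\nu_i$ with $i\le t$. These are fewer than $3T$ constraints. All later columns will be orthogonal to the same query vectors. Hence $U^\top m_{\nu_t}$ and $U^\top\!\int w_t\,d\nu_t$ are supported on the first $t-1$ coordinates, and the answer depends only on $u_1,\dots,u_t$. If the method stops early, complete $U$ by the same rule.

All answers are thus consistent with the final functional $F$. The measure in each of the first $T$ calls has mean orthogonal to $u_T$, so its gradient norm exceeds $\varepsilon$. ∎
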